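\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vh}{\widehat V}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\Nb}{\mathcal N}
\newcommand{\bt}{\boldsymbol\tau}

\title{Neyman-Type Standard Errors for\\ Continuous Exposures and Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klosin and Roth (2026) construct a design-based variance estimator whose bias is proportional to the variance of treatment effects across the components of a joint unobservability graph. Their theorem requires each unit to have one exposure with finitely many values, and it does not apply when the graph is connected. We prove the same finite-sample identity for exposures with values in any measurable space, and for outcomes that are sums of several responses, none of which is observed separately. Their estimator is a special case. For a Gaussian shift-share exposure with unrestricted dose-response functions, we recover Neyman's formula exactly. For the total effect under additive spillovers, we obtain a closed-form estimator that is conservative and exact under the sharp null on every network, with one component for each randomized treatment. The components cannot be refined, and the constant in the bias cannot be lowered, even by non-quadratic estimators. In the additive model the resulting confidence intervals are valid under a degree condition that is sharp for variance estimation.
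\end{abstract}

\section{Introduction}

In a randomized experiment, the variance of a treatment effect estimator involves products of potential outcomes that no assignment reveals together. Design-based standard errors therefore aim at an upper bound. The estimator of \citet{neyman} is attractive because its excess over the truth is known: it is the variance of the individual effects divided by the sample size.

\citet{kr}, henceforth KR, carry this property over to arbitrary known designs. They join two of the $K$ potential outcomes by an edge if the two can never be observed together. Their main result (Proposition 3.1) gives an estimator with bias $CK^{-2}\Var_c(\tau_c)$, where $C>1$ is the number of connected components and $\tau_c$ is the total effect in component $c$.

Two restrictions limit this result. First, exposures must take finitely many values. KR leave open the extension to continuous exposures, possibly under functional form assumptions, and in particular to shift-share designs with a known shock distribution. Second, the graph must be disconnected. For the effect of treating everyone in a connected network it has a single component, and KR show that the only conservative quadratic estimator that is exact under the sharp null is then $\hat\tau^2$.

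This paper proves KR's identity in a model that covers continuous exposures and, under additivity, connected networks. We let a unit's outcome be a sum of responses to several \emph{channels}, each with its own arbitrary exposure, and we build the graph on channels. Our main result, Proposition~\ref{prop:main}, gives an estimator with
\[
\E[\Vh]=\Var(\hat\tau)+\frac{C}{N^2}\Var_c(\tau_c),
\]
where $N$ is the number of units. With one channel per unit it holds for every design, and with finite exposures it is KR's theorem. With several channels it needs a positivity condition that involves two units at a time.

The difficulty is that only sums are observed. Suppose treatments $c$ and $c'$ both reach units $i$ and $j$, and let $\tau_{ic}$ be the effect of $c$ on $i$. The product $\tau_{ic}\tau_{jc'}$ then has no unbiased estimator, because $Y_iY_j$ confounds it with $\tau_{ic'}\tau_{jc}$. But the square of a total effect contains these two products with equal coefficients, so they never need to be separated. As a result, additive spillovers yield one component per treatment, however well connected the network is.

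Proposition~\ref{prop:converse} is a converse that covers non-quadratic estimators. It shows that our components and our constant are the best possible. Section~\ref{sec:comp} compares the estimator with earlier ones, and Section~\ref{sec:cons} proves consistency and coverage. Section~\ref{sec:ext} treats effects with arbitrary weights, including those of a shift-share regression. All proofs are in the appendix.

\paragraph{Related Literature.}
The closest work is KR. We take from them the joint unobservability graph, the equicorrelated slack, and the description of sharp-null exact estimators by correlation matrices. Bounds indexed by positive semidefinite matrices also appear in \citet{mdr} and \citet{hms}, the latter improving on \citet{as}. \citet{hsw} develop conservative variance estimators for general function spaces by reweighting products of outcomes. Our estimators have that form; the contribution is the bias identity and its optimality. The jackknife of \citet{pw} is conservative for general statistics, but its guarantee does not include exactness under the sharp null.

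For additive spillovers we use the point estimator of \citet{hlw} and \citet{cey}. The latter report that the Aronow--Samii bound can exceed its variance by orders of magnitude. \citet{lll} prove a central limit theorem for dense networks and give a variance estimator that is conservative in finite samples after doubling. \citet{yzl} obtain asymptotically exact intervals for the indirect effect in dense networks. \citet{wl} observe that a product of two outcomes again follows a low-order model. They estimate the coefficient products that can be isolated and bound the others by Cauchy--Schwarz. We start from the same observation but avoid the bounding step. The role of each treatment's total outward effect was noted by \citet{yabc}.

For shift-share designs, \citet{akm} give asymptotic shock-level standard errors, which need a further condition on the shares when effects are heterogeneous. \citet{erl} give an unbiased variance estimator when each outcome is linear in a single exposure, under a nondegeneracy condition on pairs of exposures.

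\section{Set-up}

An assignment $Z$ is drawn from a known distribution $P$. Unit $i=1,\dots,N$ has a finite nonempty set $\U_i$ of channels, and these sets are disjoint. Channel $u$ has a known exposure $D_u=D_u(Z)$, with values in any measurable space, and an unknown response $y_u$, which is a fixed bounded measurable function. The researcher sees only $Z$ and the outcomes
\[
Y_i=\sum_{u\in\U_i}y_u(D_u),\qquad i=1,\dots,N.
\]
For a set $A$ of channels, write $D_A=(D_u)_{u\in A}$ and let $P_A$ be its law. The estimand is
\[
\tau=\frac1N\sum_u\omega_u(y_u),\qquad \omega_u(f):=\int f\,d\omega_u,
\]
for known nonzero finite signed measures $\omega_u$. We call $\tau$ a \emph{contrast} if $\omega_u(1)=0$ for all $u$. It is a \emph{policy contrast} if each $\omega_u$ is the image under $D_u$ of one signed measure $\omega$ on assignments, of total mass zero. The difference in mean outcomes between two counterfactual assignment distributions is of this kind.

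We fix an estimator $\hat\tau=N^{-1}\sum_i\Psi_i(Z)Y_i$ with $\E[\Psi_i^2]<\infty$ that is unbiased for $\tau$ for every $y=(y_u)_u$. A variance estimator has bias $b(y)=\E[\Vh]-\Var(\hat\tau)$. It is \emph{conservative} if $b\ge0$ everywhere, and \emph{sharp-null exact} if $b(y)=0$ whenever all $y_u$ are constant functions.

\begin{example}[Finite exposures]\label{ex:kr}
KR have $K$ items with attributes $\theta_k$, observed when $W_k=1$, and inclusion probabilities $\pi_k>0$ and $\pi_{kk'}$. Take $N=K$ and give item $k$ one channel, with $D_k=W_k$, $y_k(w)=w\theta_k$, $\omega_k=\delta_1$ and $\Psi_k=W_k/\pi_k$.
\end{example}

\begin{example}[A continuous shift-share exposure]\label{ex:gauss}
The shocks $Z_s$ are independent standard normal, and unit $i$ has the single exposure $D_i=\sum_sw_{is}Z_s$, scaled to have variance one. Let $\rho_{ij}=\E[D_iD_j]$. Assume that no two share vectors are proportional, so $|\rho_{ij}|<1$ for $i\ne j$. Put $X_i=D_iY_i$ and $\hat\tau=N^{-1}\sum_iX_i$. The unit-level effect is $\tau_i=\E[D_iy_i(D_i)]$, which is the average derivative of $y_i$ when $y_i$ is smooth. No functional form is imposed.
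\end{example}

\begin{example}[Additive spillovers]\label{ex:add}
The treatments $Z_1,\dots,Z_C$ are independent, and may be discrete or continuous. Unit $i$ is reached by a known set $\Nb_i$ of them, and
\[
Y_i=\sum_{c\in\Nb_i}y_{ic}(Z_c).
\]
Assume each set $I_c=\{i:c\in\Nb_i\}$ is nonempty. Let $\psi_c=\psi_c(Z_c)$ have mean zero and finite positive variance, and let $\omega_{ic}(f)=\E[\psi_cf(Z_c)]$. This is the policy contrast with $d\omega=\sum_c\psi_c\,dP$. It is estimated by
\[
\hat\tau=\frac1N\sum_cX_c,\qquad X_c=\psi_cR_c,\qquad R_c=\sum_{i\in I_c}Y_i .
\]
If $Z_c$ is Bernoulli$(p_c)$ and $\psi_c=Z_c/p_c-(1-Z_c)/(1-p_c)$, then $\tau$ is the average effect of switching every treatment on.
\end{example}

\begin{example}[Interactions and dependent treatments]\label{ex:int}
Treatments are binary and $\omega=\delta_{\mathbf 1}-\delta_{\mathbf 0}$. Unit $i$ has a channel with exposure $Z_S$ for each $S$ in a known family of nonempty sets of treatments. Singletons give the additive model, and a single set gives unrestricted neighborhood interference. Assume that, for any two units, every pattern on the treatments reaching them has positive probability. This covers complete randomization when each arm is at least twice as large as the largest neighborhood.
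\end{example}

\section{Proposed estimator and its properties}

\paragraph{The graph on channels.}
Call distinct channels $u,u'$ \emph{adjacent} if $\omega_u\otimes\omega_{u'}$ is not absolutely continuous with respect to the law of $(D_u,D_{u'})$. For discrete exposures, this means that two values with nonzero weights never occur together. Let $\K_1,\dots,\K_C$ be the connected components, and define
\[
I_c=\{i:\U_i\cap\K_c\ne\varnothing\},\qquad
\tau_{ic}=\sum_{u\in\U_i\cap\K_c}\omega_u(y_u),\qquad
\tau_c=\sum_i\tau_{ic}.
\]
Write $\bt=(\tau_1,\dots,\tau_C)'$ and $\Var_c(\tau_c)=(C-1)^{-1}\sum_c(\tau_c-\bar\tau)^2$, where $\bar\tau$ is the mean of the $\tau_c$. Unlike in KR, one unit may belong to many components.

\paragraph{Examples (revisited).}
In Example~\ref{ex:kr}, adjacency means $\pi_{kk'}=0$, so the graph is KR's. In Example~\ref{ex:gauss}, each pair $(D_i,D_j)$ has a positive density, so there are no edges and $C=N$.

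In Example~\ref{ex:add}, channels carrying different treatments are independent and hence not adjacent. Channels carrying the same treatment are adjacent, because $\omega_{ic}\otimes\omega_{jc}$ charges the null event $\{\psi_c>0\}\times\{\psi_c<0\}$. There is thus one component per treatment, and $\tau_c$ is the effect of treatment $c$ summed over the units it reaches.

In Example~\ref{ex:int}, two channels are adjacent exactly when their sets of treatments intersect. Components are therefore formed by treatments that \emph{interact}. Reaching a common unit does not join two treatments.

\paragraph{Positivity.}
For $c\ne c'$, $i\in I_c$ and $j\in I_{c'}$, possibly with $i=j$, split $\U_i\cup\U_j$ into its part $A_1$ in $\K_c$, its part $A_2$ in $\K_{c'}$, and the remainder $A_0$.

\begin{asm}\label{asm}
For each such $(i,j,c,c')$ there are finite signed measures $\mu_1$ for $D_{A_1}$ and $\mu_2$ for $D_{A_2}$, whose one-channel marginals are the $\omega_u$, and a probability measure $\mu_0$ for $D_{A_0}$, such that $\mu_1\otimes\mu_2\otimes\mu_0\ll P_{\U_i\cup\U_j}$.
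\end{asm}

\begin{lem}\label{lem:pos}
Assumption~\ref{asm} holds in each of the following cases.
\begin{enumerate}[(a)]
\item Every unit has one channel. The design is arbitrary.
\item $\tau$ is a policy contrast and, for each $(i,j,c,c')$, the image of $\omega$ under $D_{A_r}$ is absolutely continuous with respect to $P_{A_r}$ for $r=1,2$, and $P_{A_1}\otimes P_{A_2}\otimes P_{A_0}\ll P_{\U_i\cup\U_j}$.
\end{enumerate}
In particular, it holds in Examples \ref{ex:kr}--\ref{ex:int}.
\end{lem}

\paragraph{The estimator.}
Let $h_{ij}^{cc'}$ be the density of the product measure in Assumption~\ref{asm}, evaluated at the realized exposures. Let $n_{ij}^{cc'}=2$ if both $i$ and $j$ lie in $I_c\cap I_{c'}$, and $n_{ij}^{cc'}=1$ otherwise. For any $C\times C$ correlation matrix $\Lambda$, define
\[
\widehat\Pi_{cc'}=\sum_{i\in I_c}\sum_{j\in I_{c'}}\frac{h_{ij}^{cc'}}{n_{ij}^{cc'}}\,Y_iY_j,
\qquad
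\Vh_\Lambda=\hat\tau^2-\frac1{N^2}\sum_{c\ne c'}(1-\Lambda_{cc'})\,\widehat\Pi_{cc'} .
\]
When $C>1$, we write $\Vh$ for the choice $\Lambda_{cc'}=-1/(C-1)$, $c\ne c'$.

\begin{prop}[Main result]\label{prop:main}
Suppose either that every unit has one channel, or that $\tau$ is a contrast and Assumption~\ref{asm} holds. Then $\E[\Vh_\Lambda]=\Var(\hat\tau)+N^{-2}\bt'\Lambda\bt$ for every $y$. In particular, if $C>1$,
\begin{equation}\label{eq:main}
\E[\Vh]=\Var(\hat\tau)+\frac{C}{N^2}\Var_c(\tau_c)\ \ge\ \Var(\hat\tau).
\end{equation}
\end{prop}

\paragraph{Example~\ref{ex:kr} (revisited).}
Here $h=W_kW_{k'}/\pi_{kk'}$. The coefficient of $K^{-2}W_kW_{k'}\theta_k\theta_{k'}/\pi_{kk'}$ in $\Vh$ is $\pi_{kk'}/(\pi_k\pi_{k'})$ within a component, and that number minus $C/(C-1)$ across components. These are KR's coefficients. So $\Vh$ is their estimator and \eqref{eq:main} is their Proposition 3.1.

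\paragraph{Example~\ref{ex:gauss} (revisited).}
Let $\varphi$ be the standard normal density and $\varphi_\rho$ the standard bivariate normal density with correlation $\rho$. Then
\begin{equation}\label{eq:gauss}
\Vh=\hat\tau^2-\frac1{N(N-1)}\sum_{i\ne j}r_{ij}X_iX_j,\qquad
r_{ij}=\frac{\varphi(D_i)\varphi(D_j)}{\varphi_{\rho_{ij}}(D_i,D_j)} .
\end{equation}
The bias is $\Var_i(\tau_i)/N$, exactly as in a completely randomized experiment. This is so even if every unit loads on every shock.

\paragraph{Example~\ref{ex:add} (revisited).}
Here $h=\psi_c\psi_{c'}$. With $R_{cc'}=\sum_{i\in I_c\cap I_{c'}}Y_i$ we get $\widehat\Pi_{cc'}=X_cX_{c'}-\frac12\psi_c\psi_{c'}R_{cc'}^2$, and hence
\begin{equation}\label{eq:add}
\Vh=\frac{C}{(C-1)N^2}\bigg\{\sum_c(X_c-\bar X)^2+\sum_{c<c'}\psi_c\psi_{c'}R_{cc'}^2\bigg\}.
\end{equation}
The first term is a sample variance across treatments. The second corrects for pairs of treatments that reach the same units. On every network, \eqref{eq:add} is conservative, and it is unbiased whenever all treatments have the same total effect.

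\begin{rem}[Other choices]
If a homogeneous effect makes $\bt$ proportional to a known vector $\mathbf n$, any $\Lambda$ with $\Lambda\mathbf n=0$ is exact for that effect. KR's Remark 3 says when such a matrix exists. If Assumption~\ref{asm} fails, Proposition~\ref{prop:main} still applies to any coarser partition that satisfies it, since the proof uses no other property of the partition.
\end{rem}

\subsection{Validity under a sampling perspective}

KR's super-population interpretation also carries over.

\begin{cor}\label{cor:super}
Under the conditions of Proposition~\ref{prop:main} with $C>1$, let $y$ be random, uniformly bounded and independent of $Z$. Suppose the $\tau_c$ are uncorrelated, with means $\vartheta_c$. Then $\E_{y,Z}[\Vh]=\Var_{y,Z}(\hat\tau)+CN^{-2}\Var_c(\vartheta_c)$.
\end{cor}

\subsection{Optimality}

Call a measurable estimator $v(Z,Y)$ \emph{regular} if, for each $r>0$, the functions $|v(Z,x)|$ with $\|x\|\le r$ share an integrable upper bound. On a finite design, every locally bounded estimator is regular. Call an estimator \emph{quadratic} if it equals $Y'Q(Z)Y$ for a symmetric matrix $Q$ with integrable entries.

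\begin{prop}\label{prop:converse}
Let $\tau$ be a contrast. Assumption~\ref{asm} is not required.
\begin{enumerate}[(i)]
\item Every conservative, sharp-null exact quadratic estimator has bias $N^{-2}\bt'\Lambda\bt$ for some $C\times C$ correlation matrix $\Lambda$.
\item Suppose a regular estimator satisfies $0\le b(y)\le q(y)$ for all $y$, where $q$ is a quadratic form that vanishes under the sharp null. Then there is a correlation matrix $\Lambda$ with $N^{-2}\bt'\Lambda\bt\le q(y)$ for all $y$.
\item In the setting of (ii), if $C>1$ and $q=\kappa N^{-2}\Var_c(\tau_c)$, then $\kappa\ge C$. If $C=1$, then $q\ge\tau^2$.
\end{enumerate}
\end{prop}

Part (i) extends the necessity part of KR's Proposition 4.2 to our model. Under Assumption~\ref{asm}, the two propositions together say that any guarantee of the form in (ii) is met by some $\Vh_\Lambda$. The set of attainable biases in (i) is then the same as if every channel were observed separately.

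No component can be split. By (ii), responses confined to $\K_c$ force $q\ge\tau_c^2/N^2$, and formula \eqref{eq:main} for a finer partition would violate this when two cells of $\K_c$ have equal nonzero effects.

Example~\ref{ex:int} shows how much depends on interactions. Suppose the bipartite graph of units and treatments is connected. Additivity gives one component per treatment. Allowing each unit all pairwise interactions among its treatments gives $C=1$, and then no regular estimator has a guarantee of the form in (ii) that improves on the bias of $\hat\tau^2$.

\section{Comparison to other estimators}\label{sec:comp}

We make three comparisons in Example~\ref{ex:add}.

\paragraph{The KR estimator.}
With binary treatments, KR would take $Z_{\Nb_i}$ as the exposure of unit $i$. Units sharing a treatment then lie in one component. On a connected network their estimator is undefined, and their Corollary 6.1 leaves only $\hat\tau^2$. The estimator \eqref{eq:add} escapes this conclusion because it uses additivity.

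\paragraph{The sample variance across treatments.}
The second term of \eqref{eq:add} cannot be dropped. Take $N=C$ and divide the units and treatments into complete blocks of size $d\ge2$. Let $\psi_c=Z_c$ be uniform on $\{-1,1\}$, and let $Y_i$ be the sum of the treatments in its block. All effects are equal, so $\Vh$ is unbiased. Here $N^2\Var(\hat\tau)=2Cd^2(d-1)$ and $\Var(X_c)=d^2(d-1)$. The first term alone therefore has expectation $\frac{C-2}{2(C-1)}\Var(\hat\tau)$, less than half of the truth.

\paragraph{The Lu--Li--Liu estimator.}
For binary treatments with $N=C$, Theorem 4 of \citet{lll} shows that twice their estimator is conservative. Without doubling, its leading bias as degrees grow is $N^{-2}\sum_c(\sum_{i\in I_c}\tau_{ii})^2$, where $\tau_{ii}$ is the direct effect on unit $i$. On a network of degree $m$ with a constant nonzero direct effect, this is of order $m^2/N$, the same as the variance. Our estimator needs no doubling, and its bias is $O(m/N)$ for all bounded outcomes by Proposition~\ref{prop:cons}(i) below.

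\section{Consistency}\label{sec:cons}

We consider sequences of experiments and the interval $\hat\tau\pm z_{1-\alpha/2}\max(\Vh,0)^{1/2}$. Write $\sigma^2=N^2\Var(\hat\tau)$ and let $\Phi$ be the standard normal distribution function. We begin with additive spillovers, where degrees may grow.

\begin{prop}\label{prop:cons}
In Example~\ref{ex:add} with $C>1$, suppose that $|\psi_c|\le M$ and $|Y_i|\le M$ under every assignment, that $|\Nb_i|\le d$ and $|I_c|\le m$, and that $\sigma>0$. Put $\eta=Cm^4d/\sigma^4$.
\begin{enumerate}[(i)]
\item Up to constants that depend only on $M$,
\[
\frac{\Var(\Vh)}{\Var(\hat\tau)^2}\lesssim\eta,\qquad
0\le\frac{\E[\Vh]}{\Var(\hat\tau)}-1\lesssim\frac{mN}{\sigma^2},\qquad
\sup_x\bigg|P\bigg(\frac{\hat\tau-\tau}{\Var(\hat\tau)^{1/2}}\le x\bigg)-\Phi(x)\bigg|\lesssim\eta^{1/5}.
\]
Hence, if $\eta\to0$, the interval has limiting coverage at least $1-\alpha$. If also $C\Var_c(\tau_c)=o(\sigma^2)$, its coverage tends to $1-\alpha$.
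\item Fix an integer $k\ge1$. There is a sequence of such experiments with $C=kd\to\infty$ and $M=3$, and two sequences of responses, both with $\sigma^2\ge Cm^2$, with the following property. The first satisfies the sharp null. Any estimator $\widetilde V$ with $\widetilde V/\Var(\hat\tau)\to_p1$ under the first has $\liminf P(\widetilde V\le\frac12\Var(\hat\tau))\ge2^{-k}$ under the second.
\end{enumerate}
\end{prop}

The nondegenerate case is $\sigma^2\gtrsim Cm^2$. It holds, for instance, under the sharp null when outcomes and the $\Var(\psi_c)$ are bounded below by a positive constant and all treatments have comparable reach. In this case $d=o(C)$ suffices, and part (ii) shows that no estimator can do without that condition. If in addition $N=C$ and $m\to\infty$, then $\Vh/\Var(\hat\tau)\to_p1$ however heterogeneous the effects are.

In Example~\ref{ex:gauss}, the weight $r_{ij}D_iD_j$ has infinite variance once $|\rho_{ij}|\ge1/2$. The estimator is consistent nonetheless.

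\begin{prop}\label{prop:gausscons}
In Example~\ref{ex:gauss}, suppose that $|y_i|\le M$, that $|\rho_{ij}|\le\bar\rho<1$ for $i\ne j$, and that each exposure is correlated with at most $d$ others, where $M,\bar\rho,d$ are fixed. Suppose $\liminf N\Var(\hat\tau)>0$. Then, for each $p\in(1,2]$ with $p\bar\rho<1$,
\[
\frac{\Vh-\E[\Vh]}{\Var(\hat\tau)}=O_p(N^{1/p-1}),
\]
and the interval has limiting coverage at least $1-\alpha$.
\end{prop}

\section{Extensions}\label{sec:ext}

\subsection{Effects with arbitrary weights}

Assumption~\ref{asm} can fail for estimands other than policy contrasts. In Example~\ref{ex:add} we can say exactly what happens then. Give channel $(i,c)$ a known weight $w_{ic}$, possibly zero, so that $\omega_{ic}(f)=w_{ic}\E[\psi_cf(Z_c)]$. Assume each treatment has some nonzero weight. Redefine
\[
R_c=\sum_{i\in I_c}w_{ic}Y_i,\qquad R_{c|c'}=\sum_{i\in I_c\cap I_{c'}}w_{ic}Y_i,\qquad X_c=\psi_cR_c,\qquad \tau_c=\E[X_c],
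\]
and keep $\hat\tau=N^{-1}\sum_cX_c$. Call $c\ne c'$ \emph{linked} if $w_{ic}w_{jc'}\ne w_{ic'}w_{jc}$ for some $i,j\in I_c\cap I_{c'}$.

\begin{prop}\label{prop:weights}
The biases of conservative, sharp-null exact quadratic estimators are exactly the forms $N^{-2}\bt'\Lambda\bt$, where $\Lambda$ is a correlation matrix with $\Lambda_{cc'}=1$ for all linked pairs. Each is attained by
\[
\frac1{N^2}\bigg\{\sum_{c,c'}\Lambda_{cc'}X_cX_{c'}+\sum_{c<c'}(1-\Lambda_{cc'})\psi_c\psi_{c'}R_{c|c'}R_{c'|c}\bigg\}.
\]
Proposition~\ref{prop:converse}(ii) holds with $\Lambda$ restricted to this family.
\end{prop}

For the average direct effect, $N=C$, $i\in\Nb_i$ and $w_{ic}=1\{i=c\}$. Two treatments are then linked when each reaches the other's unit. On a connected undirected network the only attainable bias is $\tau^2$. Under additivity, then, the total effect admits a Neyman-type standard error while the direct effect does not.

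\subsection{Linear responses to shift-share shocks}

The weights of a shift-share regression typically link many shocks. Linearity offers a way around this when the shocks are not binary. Suppose that
\[
Y_i=\alpha_i+\sum_cw_{ic}\gamma_{ic}Z_c,\qquad \hat\tau=\frac1N\sum_i\Big(\sum_cw_{ic}Z_c\Big)Y_i,
\]
with unrestricted $\alpha_i$ and $\gamma_{ic}$, as in \citet{akm}. Let the shocks be independent, with mean zero, variance one, finite fourth moments and at least three support points. Put $I_c=\{i:w_{ic}\ne0\}$, define $R_c$ and $R_{c|c'}$ as above, and set
\[
\chi_c=\frac{Z_c^2-\E[Z_c^3]Z_c-1}{\E[Z_c^4]-\E[Z_c^3]^2-1},\qquad
\Vh_{\rm lin}=\frac1{N^2}\bigg\{\sum_c(Z_c^2-\chi_c)R_c^2+\sum_{c\ne c'}\chi_{c'}R_{c|c'}^2\bigg\}.
\]

\begin{prop}\label{prop:lin}
For all shares and coefficients,
\[
\E[\Vh_{\rm lin}]=\Var(\hat\tau)+\frac1{N^2}\sum_{c<c'}\Big(\sum_iw_{ic}w_{ic'}(\gamma_{ic}-\gamma_{ic'})\Big)^2 .
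\]
\end{prop}

The bias depends only on how a unit's slope varies across shocks. It vanishes if $\gamma_{ic}=\gamma_i$, whatever the heterogeneity across units.

\section{Conclusion}

The bias identity of KR holds for arbitrary exposures and for outcomes that add up several unobserved responses. Its proper components are groups of channels, and these can be small even when the network is connected. In KR's own model our estimator coincides with theirs, so the gain lies in the range of designs and models covered.

Several limits remain. The channels must be correctly specified, and the gain on connected networks rests on additivity, as Proposition~\ref{prop:converse} shows it must. Like KR's estimator, ours can be negative in a given sample. We have proved consistency only for Examples \ref{ex:gauss} and \ref{ex:add}, and we have not studied the precision of the estimators in Section~\ref{sec:ext} or run simulations.

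\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
In (a), $A_1=\{u\}$, $A_2=\{u'\}$ and $A_0$ is empty. The two channels lie in different components, so they are not adjacent, which is the required condition. In (b), take for $\mu_1,\mu_2$ the images of $\omega$, and take $\mu_0=P_{A_0}$. Then
\[
\mu_1\otimes\mu_2\otimes\mu_0\ll P_{A_1}\otimes P_{A_2}\otimes P_{A_0}\ll P_{\U_i\cup\U_j}.
\]
Examples \ref{ex:kr} and \ref{ex:gauss} fall under (a). In Examples \ref{ex:add} and \ref{ex:int}, the sets $A_0,A_1,A_2$ involve disjoint sets of treatments. These are independent in the former, where $\omega\ll P$, and take every joint pattern with positive probability in the latter. So (b) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $c\ne c'$, $i\in I_c$ and $j\in I_{c'}$. We first show that
\begin{equation}\label{eq:pair}
\E[h_{ij}^{cc'}Y_iY_j]=\tau_{ic}\tau_{jc'}+\tau_{ic'}\tau_{jc}.
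\end{equation}
The left side is the integral of $Y_iY_j$ against $\mu_1\otimes\mu_2\otimes\mu_0$. If each unit has one channel, this integral factors as $\tau_{ic}\tau_{jc'}$, and $\tau_{ic'}=0$.

Otherwise $\tau$ is a contrast, so $\mu_1$ and $\mu_2$ have total mass zero. Write $Y_i=a_{i0}+a_{i1}+a_{i2}$, where $a_{ir}$ is the sum of the responses of unit $i$ over its channels in $A_r$. Do the same for $j$. A product $a_{ir}a_{js}$ integrates to zero if it omits $D_{A_1}$ or $D_{A_2}$. Only $a_{i1}a_{j2}$ and $a_{i2}a_{j1}$ remain. The one-channel marginals of $\mu_1,\mu_2$ are the $\omega_u$, so these two products integrate to $\tau_{ic}\tau_{jc'}$ and $\tau_{ic'}\tau_{jc}$. This proves \eqref{eq:pair}.

If $n_{ij}^{cc'}=1$, then $i\notin I_{c'}$ or $j\notin I_c$, and the second product in \eqref{eq:pair} is zero. The pairs with $n_{ij}^{cc'}=2$ form the set $(I_c\cap I_{c'})^2$. Exchanging $i$ and $j$ shows that the two products in \eqref{eq:pair} have the same sum over this set. Therefore
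\[
\E[\widehat\Pi_{cc'}]=\sum_{i\in I_c}\sum_{j\in I_{c'}}\tau_{ic}\tau_{jc'}=\tau_c\tau_{c'}.
\]
Since $\E[\hat\tau^2]=\Var(\hat\tau)+N^{-2}(\sum_c\tau_c)^2$, we obtain
\[
N^2\{\E[\Vh_\Lambda]-\Var(\hat\tau)\}=\sum_{c,c'}\tau_c\tau_{c'}-\sum_{c\ne c'}(1-\Lambda_{cc'})\tau_c\tau_{c'}=\bt'\Lambda\bt .
\]
For $\Vh$ we have $\Lambda=\frac C{C-1}(I-\mathbf1\mathbf1'/C)$, so $\bt'\Lambda\bt=C\Var_c(\tau_c)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:super}]
Because $\Lambda$ has unit diagonal and the $\tau_c$ are uncorrelated,
\[
\E_y[\bt'\Lambda\bt]=C\Var_c(\vartheta_c)+\sum_c\Var_y(\tau_c)=C\Var_c(\vartheta_c)+N^2\Var_y(\tau).
\]
Combine this with \eqref{eq:main} and the law of total variance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
\emph{Part (i).} Let $T$ be the symmetric bilinear form with $T(y,y)=N^2b(y)$. It is positive semidefinite, so by Cauchy--Schwarz $T(x,x)=0$ implies $T(x,\cdot)=0$. Write $f^u$ for the response vector equal to $f$ in channel $u$ and zero elsewhere. Put $H_{ij}=N^2Q_{ij}-\Psi_i\Psi_j$, which is integrable. For $u\in\U_i$ and $u'\in\U_j$, unbiasedness of $\hat\tau$ gives
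\begin{equation}\label{eq:T}
T(f^u,g^{u'})=\E[H_{ij}f(D_u)g(D_{u'})]+\omega_u(f)\,\omega_{u'}(g).
\end{equation}

Sharp-null exactness gives $T(1^u,\cdot)=0$. Since $\omega_u(1)=0$, \eqref{eq:T} yields $\E[H_{ii}g(D_u)]=0$ for every bounded $g$. Taking $g=f^2$ and using \eqref{eq:T} again, we get
\[
T(f^u,f^u)=\omega_u(f)^2 .
\]
Choose for each $u$ a function $e_u$ with $\omega_u(e_u)=1$. Then $(f-\omega_u(f)e_u)^u$ lies in the kernel of $T$. Hence $T(f^u,g^{u'})=L_{uu'}\omega_u(f)\omega_{u'}(g)$, where $L_{uu'}=T(e_u^u,e_{u'}^{u'})$ is a correlation matrix indexed by channels. Comparing with \eqref{eq:T},
\begin{equation}\label{eq:key}
\E[H_{ij}f(D_u)g(D_{u'})]=(L_{uu'}-1)\,\omega_u(f)\,\omega_{u'}(g).
\end{equation}

Finite signed measures that agree on rectangles are equal. So \eqref{eq:key} shows that $(L_{uu'}-1)\,\omega_u\otimes\omega_{u'}$ is absolutely continuous with respect to the law of $(D_u,D_{u'})$. For adjacent channels this forces $L_{uu'}=1$. Write $L$ as the Gram matrix of unit vectors. Adjacent channels have the same vector, and so do all channels in a component. Let $\Lambda$ be the Gram matrix of these $C$ vectors. Then $T(y,y)=\bt'\Lambda\bt$.

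\emph{Part (ii).} We construct a quadratic estimator with the same guarantee. For $a\in\mathbb R^N$, choose constant responses $y_a$ that produce $Y=a$. The form $q$ is nonnegative and vanishes at $y_a$, so $q(ty+y_a)=t^2q(y)$. Let $\zeta$ be a smooth, compactly supported probability density on $\mathbb R^N$, and put
\[
\bar v(z,x)=\int v(z,a)\,\zeta(a-x)\,da .
\]
By regularity, $\bar v(Z,\cdot)$ is almost surely smooth, and each derivative has an integrable bound on bounded sets. Fix $y$, with outcome vector $Y$, and define
\[
F(t)=\int b(ty+y_a)\zeta(a)\,da=\E[\bar v(Z,tY)]-\int\Var_{ty+y_a}(\hat\tau)\,\zeta(a)\,da .
\]
The last integral is a quadratic polynomial in $t$ with leading coefficient $\Var_y(\hat\tau)$. So $F$ is twice continuously differentiable, and
\[
\tfrac12F''(0)=\E[Y'Q(Z)Y]-\Var_y(\hat\tau),\qquad Q(z)=\tfrac12\nabla_x^2\bar v(z,0).
\]
The matrix $Q$ does not depend on $y$. Since $0\le F(t)\le t^2q(y)$, we have $0\le\frac12F''(0)\le q(y)$. Thus $Y'Q(Z)Y$ is conservative and sharp-null exact, with bias at most $q$. Apply part (i).

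\emph{Part (iii).} As $y$ varies, $\bt$ ranges over $\mathbb R^C$. For $C>1$, part (ii) therefore gives $\Lambda\preceq\frac\kappa{C-1}(I-\mathbf1\mathbf1'/C)$. Taking traces gives $C\le\kappa$. For $C=1$, $\Lambda=1$ and $N^{-2}\bt'\Lambda\bt=\tau^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Write $Y_i=\alpha_i+\sum_lf_{il}(Z_l)$ with $\E[f_{il}]=0$, where $f_{il}=0$ for $l\notin\Nb_i$. Let $o_{il}=\sup f_{il}-\inf f_{il}$. Then $|f_{il}|\le o_{il}$ and $|\alpha_i|\le M$, and additivity gives $\sum_lo_{il}\le2M$. Define
\[
g_{cl}=\sum_{i\in I_c}f_{il},\qquad G_{cl}=\sum_{i\in I_c}o_{il},\qquad \Theta=G+G',\qquad t_l=m+\sum_cG_{cl}.
\]
The row sums of $G$ are at most $2Mm$. Its column sums are $\sum_i|\Nb_i|o_{il}\le2Mmd$. The squared operator norm is at most the product of these two bounds. It follows that
\begin{equation}\label{eq:norms}
\|\Theta\|_{op}^2\lesssim m^2d,\qquad \|\Theta\|_F^2\lesssim Cm^2,\qquad \|\Theta^2\|_F^2\lesssim Cm^4d,\qquad \sum_lt_l^2\lesssim Cm^2d .
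\end{equation}

\emph{Step 1: bias.} We have $|\tau_c|\le M\sum_io_{ic}\lesssim m$ and $\sum_c|\tau_c|\lesssim N$. Hence $C\Var_c(\tau_c)\le2\sum_c\tau_c^2\lesssim mN$.

\emph{Step 2: variance of $\Vh$.} We use the following consequence of the inequality of \citet{es}: if changing $Z_l$ alone moves a statistic by at most $\Delta_l$, its variance is at most $\frac12\sum_l\Delta_l^2$. By \eqref{eq:norms}, a statistic with $\Delta_l\lesssim mt_l$ has variance $\lesssim Cm^4d$.

We have $|X_c|\lesssim m$, and changing $Z_l$ moves $X_c$ by at most $MG_{cl}$ for $c\ne l$. So $\sum_cX_c^2$ and $C\bar X^2$ both have $\Delta_l\lesssim mt_l$. This handles the first term in \eqref{eq:add}.

For the second term, let $e=\{c,c'\}$ range over unordered pairs. Put $\psi_e=\psi_c\psi_{c'}$ and $m_e=|I_c\cap I_{c'}|$. Write $R_{cc'}=R_e^\circ+\delta_e$, where $\delta_e=g_{cc'}+g_{c'c}$. Then $R_e^\circ$ is the conditional mean of $R_{cc'}$ given the treatments outside $e$. So $|R_e^\circ|\le Mm_e$, while $|\delta_e|\le\Theta_{cc'}\lesssim m$. The second term is $U_1+U_2$, where
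\[
U_1=\sum_e\psi_e(R_e^\circ)^2,\qquad U_2=\sum_e\psi_e\delta_e(2R_e^\circ+\delta_e).
\]

The square $(R_e^\circ)^2$ is a sum of functions of at most two treatments outside $e$, and $\psi_c,\psi_{c'}$ are centered. So the orthogonal (Hoeffding) decomposition of $\psi_e(R_e^\circ)^2$ involves only sets of at most four treatments that contain $e$. Any such set contains at most six pairs. By orthogonality and Cauchy--Schwarz,
\[
\Var(U_1)\le6\sum_e\E[\psi_e^2(R_e^\circ)^4]\lesssim m^3\sum_em_e\le Cm^4d,
\]
where we used $\sum_{c'}|I_c\cap I_{c'}|\le md$.

Now change $Z_l$ in $U_2$. The terms with $l\in e$ move in total by $\lesssim m\sum_c\Theta_{lc}\lesssim mt_l$. In a term with $l\notin e$, only $R_e^\circ$ moves, by at most $\sum_{i\in I_c\cap I_{c'}}o_{il}$. These terms move in total by
\[
\lesssim\sum_io_{il}\sum_{c,c'\in\Nb_i}G_{cc'}\lesssim m\sum_i|\Nb_i|\,o_{il}\le mt_l .
\]
So $\Var(U_2)\lesssim Cm^4d$. Altogether $\Var(N^2\Vh)\lesssim Cm^4d=\eta\sigma^4$.

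\emph{Step 3: normal approximation.} We follow the martingale approach of \citet{dejong}. Expanding the $X_c$ gives
\[
N(\hat\tau-\tau)=\sum_l\xi_l,\qquad \xi_l=k_l(Z_l)+\sum_{c<l}k_{cl}(Z_c,Z_l),
\]
where $k_l=\psi_l(\sum_{i\in I_l}\alpha_i+g_{ll})-\tau_l$ and $k_{cl}=\psi_cg_{cl}+\psi_lg_{lc}$. These functions have mean zero in each argument, with $|k_l|\lesssim m$ and $|k_{cl}|\lesssim\Theta_{cl}$. The $\xi_l$ are thus martingale differences. Put $W=\sum_l\E[\xi_l^2\mid Z_1,\dots,Z_{l-1}]$, so that $\E[W]=\sigma^2$. The theorem of \citet{hb} bounds the Kolmogorov distance between $\sigma^{-1}\sum_l\xi_l$ and the standard normal by a universal constant times
\[
\Big[\sigma^{-4}\Big(\sum_l\E[\xi_l^4]+\Var(W)\Big)\Big]^{1/5}.
\]

Given $Z_l$, the variables $k_{cl}$ with $c<l$ are independent and centered. So $\E[\xi_l^4]\lesssim m^4+\{(\Theta^2)_{ll}\}^2$, and $\sum_l\E[\xi_l^4]\lesssim Cm^4d$ by \eqref{eq:norms}.

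Next, work in the direct sum over $l$ of the $L^2$ spaces of the laws of the $Z_l$. There $W=\|\mathbf k+\sum_c\mathbf k_c\|^2$, where $\mathbf k=(k_l)_l$ is fixed and the vectors $\mathbf k_c=(1\{l>c\}k_{cl}(Z_c,\cdot))_l$ are independent and centered. Thus
\[
W=\|\mathbf k\|^2+2\sum_c\langle\mathbf k,\mathbf k_c\rangle+\sum_c\|\mathbf k_c\|^2+2\sum_{c<c'}\langle\mathbf k_c,\mathbf k_{c'}\rangle .
\]
Within each of the three sums the terms are uncorrelated. Also $|\langle\mathbf k,\mathbf k_c\rangle|\lesssim m(\Theta\mathbf1)_c$ and $|\langle\mathbf k_c,\mathbf k_{c'}\rangle|\lesssim(\Theta^2)_{cc'}$, including for $c=c'$. Hence
\[
\Var(W)\lesssim m^2C\|\Theta\|_{op}^2+\|\Theta^2\|_F^2\lesssim Cm^4d .
\]
This proves the three bounds in (i). The statements on coverage follow from these bounds, \eqref{eq:main}, Chebyshev's inequality and Slutsky's lemma.

\emph{Step 4: part (ii).} Take $k$ complete blocks, each with $d$ units and $d$ treatments, so that $m=d$. Let $\psi_c=Z_c$ be uniform on $\{-1,1\}$. Under the first responses, $Y_i=1$ for all $i$, and $\sigma^2=kd^3=Cm^2$. Under the second, every unit in a block has outcome $2$ plus the first treatment of that block, and $\sigma^2=kd^2(5d-1)\ge4kd^3$.

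With probability $2^{-k}$, the first treatment of every block equals $-1$. On this event the two responses produce the same data. Consistency under the first implies that $N^2\widetilde V\le2kd^3$ on this event, apart from a set of vanishing probability. This value is at most half of $\sigma^2$ under the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gausscons}]
Rearranging \eqref{eq:gauss},
\[
N(N-1)\Vh=\sum_iX_i^2+\sum_{i\ne j}(1-r_{ij})X_iX_j-N\hat\tau^2 .
\]
If $\rho_{ij}=0$ then $r_{ij}=1$, so the two sums have $O(N)$ nonzero terms. The $X_i$ have uniformly bounded moments of every order. Let $\Sigma$ be the correlation matrix of $(D_i,D_j)$. Then
\[
\E|r_{ij}X_iX_j|^p\le M^{2p}\int_{\mathbb R^2}|x_1x_2|^p\exp\big(-\tfrac12x'\{pI-(p-1)\Sigma^{-1}\}x\big)\,dx .
\]
The matrix in braces has smallest eigenvalue $(1-p|\rho_{ij}|)/(1-|\rho_{ij}|)\ge1-p\bar\rho>0$. So all terms have uniformly bounded $p$th moments.

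Each term involves exposures that are correlated with those of only boundedly many other terms. Greedy coloring divides the terms into boundedly many classes, within which different terms involve uncorrelated exposures. By joint normality, the terms in a class are mutually independent. For independent centered variables and $1\le p\le2$, \citet{vbe} show that $\E|\sum\xi|^p\le2\sum\E|\xi|^p$. So the two sums differ from their means by $O_p(N^{1/p})$. Since $|\tau|\le M$ and $\Var(\hat\tau)=O(1/N)$, we also have $N(\hat\tau^2-\E[\hat\tau^2])=O_p(N^{1/2})$. This proves the rate.

Finally, let $\xi_i=X_i-\tau_i$. These variables have a dependency graph with neighborhoods of size at most $d+1$. By the dependency-neighborhood bound in \citet[Section 3.2]{ross}, the Wasserstein distance between $\sigma^{-1}\sum_i\xi_i$ and the standard normal is at most a universal constant times
\[
(d+1)^2\sigma^{-3}\sum_i\E|\xi_i|^3+(d+1)^{3/2}\sigma^{-2}\Big(\sum_i\E[\xi_i^4]\Big)^{1/2}.
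\]
This is $O(N^{-1/2})$. Coverage follows because $\E[\Vh]\ge\Var(\hat\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Let $\beta_{ic}=\E[\psi_cY_i]$, which is zero unless $i\in I_c$. For $c\ne c'$, independence gives $\E[\psi_c\psi_{c'}Y_iY_j]=\beta_{ic}\beta_{jc'}+\beta_{ic'}\beta_{jc}$. With sums over $i,j\in I_c\cap I_{c'}$, put $\Gamma=\sum w_{ic}w_{jc'}\beta_{ic'}\beta_{jc}$. Then
\[
\E[X_cX_{c'}]=\tau_c\tau_{c'}+\Gamma,\qquad
\E[\psi_c\psi_{c'}R_{c|c'}R_{c'|c}]=\Gamma+\sum w_{ic}w_{jc'}\beta_{ic}\beta_{jc'} .
\]
Suppose $c,c'$ are not linked. Replacing $w_{ic}w_{jc'}$ by $w_{ic'}w_{jc}$ and exchanging $i$ and $j$ shows that the last sum equals $\Gamma$. So $X_cX_{c'}-\frac12\psi_c\psi_{c'}R_{c|c'}R_{c'|c}$ is unbiased for $\tau_c\tau_{c'}$. Using it in place of $\widehat\Pi_{cc'}$ in $\Vh_\Lambda$ gives the stated estimator, in which linked pairs receive the coefficient $1-\Lambda_{cc'}=0$. The last step in the proof of Proposition~\ref{prop:main} gives its bias.

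For the converse, repeat the proof of Proposition~\ref{prop:converse}(i). A channel with zero weight has $T(f^u,f^u)=0$, so it lies in the kernel of $T$, and \eqref{eq:key} holds for it with right side zero. The other channels yield a correlation matrix $\Lambda$ indexed by treatments, and the bias is $N^{-2}\bt'\Lambda\bt$.

Let $i,j\in I_c\cap I_{c'}$. Choose bounded $f,g$ with $\E[\psi_cf(Z_c)]=\E[\psi_{c'}g(Z_{c'})]=1$. Apply \eqref{eq:key} to the channels $(i,c),(j,c')$, and then to $(i,c'),(j,c)$. Both applications evaluate $\E[H_{ij}f(Z_c)g(Z_{c'})]$, so
\[
(\Lambda_{cc'}-1)\,w_{ic}w_{jc'}=(\Lambda_{cc'}-1)\,w_{ic'}w_{jc}.
\]
Thus $\Lambda_{cc'}=1$ for linked pairs. The reduction of regular estimators to quadratic ones is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
The denominator of $\chi_c$ is the second moment of its numerator. It is positive because a nonzero quadratic polynomial has at most two roots. Direct calculation gives $\E[\chi_c]=\E[\chi_cZ_c]=0$ and $\E[\chi_cZ_c^2]=1$. So if $R$ is an affine function of the shocks, $\E[\chi_cR^2]$ is the square of its coefficient on $Z_c$.

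Let $B_{cc'}=\sum_iw_{ic}w_{ic'}\gamma_{ic'}$. This is the coefficient on $Z_{c'}$ in both $R_c$ and $R_{c|c'}$. We have $N\hat\tau=\sum_cZ_cR_c$ and $\E[Z_cR_c]=B_{cc}$. For $c\ne c'$, we have $\E[Z_cR_cZ_{c'}R_{c'}]=B_{cc}B_{c'c'}+B_{cc'}B_{c'c}$. Therefore
\begin{align*}
N^2\Var(\hat\tau)&=\sum_c\big(\E[Z_c^2R_c^2]-B_{cc}^2\big)+\sum_{c\ne c'}B_{cc'}B_{c'c},\\
N^2\E[\Vh_{\rm lin}]&=\sum_c\big(\E[Z_c^2R_c^2]-B_{cc}^2\big)+\sum_{c\ne c'}B_{cc'}^2 .
\end{align*}
The difference is $\sum_{c<c'}(B_{cc'}-B_{c'c})^2$, which is the stated expression.
\end{proof}

\end{document}
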